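# Pseudo-Points Can Make the Regret of Bayesian Optimization Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization (BO) usually models its objective by a Gaussian process (GP). Qian, Xiong and Xue proposed to sharpen this model with pseudo-points, i.e., unevaluated neighbors of observed points that reuse the observed values. Their experiments add one pseudo-point per observation at distance $O(1/t)$. For this rule, their cumulative regret bound with the upper confidence bound (UCB) grows at least like $T^3$. We show that no sublinear bound holds in general. For every $\varepsilon>0$, we construct a GP on $[0,1]^3$ with variance at most one, satisfying their smoothness assumption, whose information gain is $\gamma_T=O(T^{1/2+\varepsilon})$. With high probability, plain UCB has sublinear regret on it, while UCB with pseudo-points has linear regret. No nondecreasing trade-off parameter with $\beta_{2t}=O(\beta_t)$ and $\beta_t=\Omega(\log t)$ makes the regret sublinear. The exponent $1/2$ is sharp: under the same assumptions, some such parameter gives sublinear regret whenever $\gamma_T=o(\sqrt T)$.

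## 1 Introduction

Consider the problem of finding
$$x^*\in\arg\max\nolimits_{x\in\mathcal X}f(x),$$
where $f$ is accessible only through costly, noisy evaluations. BO maintains a GP model of $f$ and uses an acquisition function to decide where to evaluate next. When $f$ is drawn from the GP, Srinivas et al. [11] proved that the acquisition function UCB has cumulative regret $O(\sqrt{T\gamma_T\log T})$, where $\gamma_T$ is the maximum information gain.

Qian, Xiong and Xue [10] suggested adding pseudo-points to the model before each selection, and called the resulting algorithm UCB-PP. Their regret bound charges at least a constant times the squared number of pseudo-points in each iteration. For the rule used in their experiments, the total charge is $\Omega(T^3)$. This looks like an artifact of the proof, since pseudo-points at distance $O(1/t)$ do little more than count each observation twice.

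Several works show that adaptive sampling can magnify such small modeling errors. Nie et al. [9] studied the negative bias of adaptively collected means. Fan and Glynn [3] showed that underestimating the noise variance can give optimized finite-armed algorithms polynomial expected regret. The closest work is by Hamidi and Bayati [4]. They proved that linear Thompson sampling with a wrong noise variance can have linear Bayesian regret, using changing action sets and a horizon at most exponential in the dimension. We borrow their idea of adding up many small, independent selection biases.

In the frequentist setting, Lattimore [6] and Hu and Simchi-Levi [5] constructed adaptive designs that distort kernel regression, the latter by steering one shared coefficient. Those designs are prescribed rather than produced by UCB. On the positive side, Wang [12] proved that UCB remains no-regret for Matérn priors when the variance and length scale are estimated, and Li and Luo [8] gave frequentist regret bounds for improvement-based BO with tempered posteriors.

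In this paper, we determine the exponent of $\gamma_T$ up to which a general sublinear bound for UCB-PP is possible. We consider a fixed number of pseudo-points per observation at distance $O(1/t)$, and a known kernel with $k(x,x)\le1$ satisfying the smoothness assumption of [10, 11]. We call a positive sequence $\beta_t$ *regular* if it is nondecreasing, $\beta_{2t}=O(\beta_t)$ and $\beta_t=\Omega(\log t)$.

- Theorem 1 gives one kernel with $\gamma_T=O(T^{1/2+\varepsilon})$ on which, for every regular $\beta_t$, the regret of UCB-PP is not sublinear with high probability. For the logarithmic $\beta_t$ of [10], it is linear at all large horizons.
- Theorem 2 shows that a suitable regular $\beta_t$ always gives regret $O(\sqrt{T\gamma_T(\gamma_T+\log T)})$ with high probability. This is sublinear when $\gamma_T=o(\sqrt T)$.

In Theorem 1 the domain and the prior are fixed, the algorithm creates the bias by its own choices, and the failure persists although $\beta_t\to\infty$. The proof also applies to plain UCB when the noise variance or the kernel amplitude is wrong by any constant factor, in either direction.

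Section 2 fixes the setting, and Section 3 describes the algorithm and the hard instance. Section 4 contains the theorems and their proofs, and Section 5 concludes.

## 2 Background

### 2.1 GPs

Let $\mathcal X=[0,1]^d$, and let $f$ be a zero-mean GP with kernel $k$. As in [11], we assume $k(x,x)\le1$; the analysis in [10] sets $k(x,x)=1$ for convenience. Evaluating $x_t$ returns $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Let $\mathcal F_t$ be generated by the first $t$ evaluations and the algorithm's internal randomness.

Write $f(x)=\sum_n\phi_n(x)\omega_n$, where the *coordinates* $\omega_n$ are independent standard Gaussians and $\phi(x)\in\ell^2$. We identify $g\in\ell^2$ with the variable $\sum_ng_n\omega_n$. Put
$$V_t=\sigma^{-2}\sum_{s\le t}\phi(x_s)\phi(x_s)^{\mathrm T},\qquad M_t=\sigma^{-2}(I+V_t)^{-1}\sum_{s\le t}y_s\phi(x_s).$$
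For any sampling rule, $g$ given $\mathcal F_t$ is Gaussian with mean $\mu_t(g)=\langle g,M_t\rangle$ and variance $\sigma_t^2(g)=\langle g,(I+V_t)^{-1}g\rangle$. An argument $x$ stands for $\phi(x)$.

The *$\alpha$-posterior* is the posterior computed as if the noise variance were $\sigma^2/\alpha$. We denote its mean, standard deviation and covariance by $\bar\mu_t$, $\bar\sigma_t$ and $\bar C_t(g,g')=\langle g,(I+\alpha V_t)^{-1}g'\rangle$.

### 2.2 Acquisition Functions

UCB selects a maximizer of $\mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x)$. We write *$\alpha$-UCB* for the same rule applied to the $\alpha$-posterior. Running UCB with the kernel $\alpha k$ is the same as running $\alpha$-UCB with the parameter $\alpha\beta_t$. Ties may be broken by any non-anticipating rule.

### 2.3 Regrets

The cumulative regret is $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$, and $\gamma_T=\sup_{x_1,\dots,x_T}\frac12\log\det(I+V_T)$. By [11, Lemmas 5.3 and 5.4], every sequence of points satisfies
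$$4\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T,\qquad C_1=8/\log(1+\sigma^{-2}).\tag{1}$$

## 3 The Algorithm and the Hard Instance

Fix an integer $m\ge1$ and $\tau_0\ge0$. After $t$ evaluations, UCB-PP proceeds as follows.

1. For each $s\le t$, place $m$ pseudo-points in $\mathcal X$ within distance $\tau_0/t$ of $x_s$, each with the value $y_s$. Any non-anticipating placement rule is allowed.
2. Compute the posterior mean $\hat\mu_t$ and standard deviation $\hat\sigma_t$ from the observations and these pseudo-points.
3. Evaluate a point $x_{t+1}$ maximizing $U_t=\hat\mu_t+\beta_{t+1}^{1/2}\hat\sigma_t$.

The pseudo-point rule in the experiments of [10] has $m=1$ and random placement. For UCB-PP we set $\alpha=m+1$. To treat $\alpha$-UCB at the same time, we let $\hat\mu_t=\bar\mu_t$ and $\hat\sigma_t=\bar\sigma_t$ in that case.

The hard instance has parameters $\kappa\in(0,1/30]$, $a_0\in(0,1/2]$ and $\iota=\operatorname{sign}(\alpha-1)$. For $j\ge0$ and $l\ge1$, let
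$$K_j=8^{j^2},\qquad a_j=a_0K_j^{-1/2+3\kappa},\qquad\eta_j=K_j^{-1/2-\kappa},\qquad v_l=e^{-K_l^2}.$$
Its *global* coordinates are $Z$, $W$, $(\chi_j)_{j\ge1}$ and $(\xi_l)_{l\ge1}$. The remaining coordinates are $\theta_{j,i}$, for $j\ge0$ and $1\le i\le K_j$. Set
$$\zeta_l=W+\xi_l,\qquad w_0=0,\qquad w_j=\iota W+\chi_j\quad(j\ge1).$$
The objective interpolates between two families of vectors:
$$\begin{aligned}\text{main vectors:}&\quad(b_0-\tfrac12)Z+\sum\nolimits_{l\ge1}b_lv_l\zeta_l,&&b_0,b_1,\ldots\in\{0,1\};\\ \text{side vectors:}&\quad a_j(u\theta_{j,i}+\eta_jw_j),&&u=\pm1.\end{aligned}$$
The two side vectors with the same $(j,i)$ form a *pair*, and the pairs with the same $j$ form *block $j$*.

To place these vectors in $[0,1]^3$, we use smooth cutoff functions with values in $[0,1]$. Let $p$ be 1-periodic, equal to 0 on $[0,1/6]$ and to 1 on $[1/2,2/3]$. Let $\psi$ equal 0 on $(-\infty,1/2]$ and 1 on $[3/4,\infty)$. Inside the slab $2^{-j-2}<x^{(3)}<2^{-j-1}$ of the cube, choose $2K_j$ disjoint balls of radius $d_j=2^{-j-5}K_j^{-1/3}$. Let $\psi_{j,i,u}$ be rescaled copies of one bump with maximum 1, supported in these balls. Define
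$$\begin{aligned}f(x)={}&\psi(x^{(3)})\Big[\big(p(x^{(1)})-\tfrac12\big)Z+\sum_{l\ge1}p(4^lx^{(1)})v_l\zeta_l\Big]\\&+\sum_{j,i,u}\psi_{j,i,u}(x)\,a_j(u\theta_{j,i}+\eta_jw_j).\end{aligned}\tag{2}$$
Every side vector is attained in its ball. Every main vector is attained at $x^{(1)}=\sum_{l\ge0}b_l4^{-l}/2$ and $x^{(3)}=1$.

The intuition is as follows. Counting observations repeatedly shrinks the estimates too little. Within a pair, UCB-PP picks the sign that looks better, so the selected value tends to fall short of its prediction. The model attributes part of each shortfall to the shared variable $W$. Block $j$ is reached when $\beta_t^{1/2}$ is about $K_j^{1/2-3\kappa}$, and it lowers the estimate of $W$ by roughly $K_j\eta_j=K_j^{1/2-\kappa}$. The bias therefore outgrows the confidence width, and profitable terms $v_l\zeta_l$ are switched off forever.

## 4 Theoretical Analysis

We use the smoothness assumption of [10, 11].

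**Assumption 1.** The sample paths are continuously differentiable, and there are $A_1,A_2>0$ such that $\Pr(\sup_x|\partial f/\partial x^{(i)}|>L)\le A_1e^{-(L/A_2)^2}$ for all $i\le d$ and $L>0$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$. There are a kernel on $[0,1]^3$ satisfying $k(x,x)\le1$, Assumption 1 and $\gamma_T=O(T^{1/2+\varepsilon})$, and an event $\mathcal E$ determined by $f$ with $\Pr(\mathcal E)\ge1-\delta$, such that the following holds. For all $\sigma>0$, $m\ge1$ and $\tau_0\ge0$, every placement rule and every regular $\beta_t$, UCB-PP satisfies*
$$\limsup_{T\to\infty}R_T/T>0\quad\text{almost surely on }\mathcal E.$$
*If also $\beta_t=O(t^{1/3})$, then $\liminf_{T\to\infty}R_T/T>0$ almost surely on $\mathcal E$.*

*Both conclusions hold for $\alpha$-UCB as well: on the same kernel for every $\alpha>1$, and on a second such kernel for every $\alpha\in(0,1)$.*

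**Theorem 2.** *Let $k$ be any kernel on $[0,1]^d$ satisfying $k(x,x)\le1$ and Assumption 1, and let $\delta\in(0,1)$. There is $C_0=C_0(k,\sigma,m,\tau_0,\delta)$ such that UCB-PP with the regular parameter $\beta_t=C_0(\gamma_t+\log2t)$ satisfies*
$$\Pr\Big(\forall T:\ R_T\le\sqrt{C_1T\beta_T\gamma_T}+2\Big)\ge1-\delta.$$

The proofs rest on seven lemmas. The first compares the three posteriors. A sensitivity bound related to its part (a) appears in [12].

**Lemma 1.** *(a) For every $g$,*
$$\bar\mu_t(g)=\mu_t(g)+(\alpha-1)\bar C_t(g,M_t).$$
*Hence $|\bar\mu_t(g)-\mu_t(g)|\le|\alpha-1|\,\|M_t\|\,\bar\sigma_t(g)$. Also, $\bar\sigma_t^2(g)$ lies between $\sigma_t^2(g)$ and $\sigma_t^2(g)/\alpha$.*

*(b) Suppose $\|\phi(x')-\phi(x_s)\|\le D$ whenever $x'$ is a pseudo-point of $x_s$, and let $\rho=\sqrt{mt}\,D/\sigma$. Then*
$$\frac{\bar\sigma_t(g)}{1+\rho}\le\hat\sigma_t(g)\le(1+\rho)\bar\sigma_t(g),\qquad|\hat\mu_t(g)-\bar\mu_t(g)|\le\frac{2\rho\sqrt\alpha\,\|y_{1:t}\|}{\sigma}\,\hat\sigma_t(g).$$

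*Proof.* (a) The mean vector of the $\alpha$-posterior is
$$\bar M=\alpha(I+\alpha V_t)^{-1}(I+V_t)M_t=M_t+(\alpha-1)(I+\alpha V_t)^{-1}M_t.$$
The bound follows by Cauchy–Schwarz. The last claim holds because $I+\alpha V_t$ lies between $I+V_t$ and $\alpha(I+V_t)$.

(b) Let the rows of $\Psi$ be the feature vectors of all $\alpha t$ real points and pseudo-points, and let $Y$ list their values, both divided by $\sigma$. Define $\bar\Psi$ likewise with each pseudo-point moved onto its observation. Then $E=\Psi-\bar\Psi$ has norm at most $\rho$. Thus the norms $(\|g\|^2+\|\Psi g\|^2)^{1/2}$ and $(\|g\|^2+\|\bar\Psi g\|^2)^{1/2}$ agree within a factor $1+\rho$. So do their duals, which are $\hat\sigma_t$ and $\bar\sigma_t$.

Let $\mathbf e=Y-\bar\Psi\bar M$. Since $\bar M$ minimizes $\|Y-\bar\Psi M\|^2+\|M\|^2$, we have $\bar M=\bar\Psi^{\mathrm T}\mathbf e$ and $\|\mathbf e\|,\|\bar M\|\le\|Y\|$. The mean vector $\hat M$ with pseudo-points satisfies
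$$(I+\Psi^{\mathrm T}\Psi)(\hat M-\bar M)=E^{\mathrm T}\mathbf e-\Psi^{\mathrm T}E\bar M.$$
Hence $\|(I+\Psi^{\mathrm T}\Psi)^{1/2}(\hat M-\bar M)\|\le2\rho\|Y\|$, and Cauchy–Schwarz gives the claim. ∎

Lemmas 2–6 concern the instance (2).

**Lemma 2.** *The kernel satisfies $k(x,x)\le1$, Assumption 1 and $\gamma_T=O(T^{1/(2-6\kappa)}\log T)$. The derivative of $\phi$ is $\kappa$-Hölder. The maximum information gain over main vectors alone is $O(\log^2T)$.*

*Proof.* All main and side vectors have norm at most 1, and $\phi(\mathcal X)$ lies in their closed convex hull. This gives $k(x,x)\le1$.

Since $(1+\kappa)/3<1/2-3\kappa$, both $\sum_j(j+1)a_jd_j^{-1-\kappa}$ and $\sum_l16^lv_l$ are finite. The bumps have disjoint supports, so $\phi$ has a $\kappa$-Hölder derivative. Moreover, the terms of (2), grouped by blocks, have total $C^1$ norm at most a constant times
$$|Z|+\sum_l4^lv_l|\zeta_l|+\sum_ja_jd_j^{-1}\big(\max_i|\theta_{j,i}|+|w_j|\big).$$
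The maximum has sub-Gaussian norm $O(j+1)$. The whole sum is therefore sub-Gaussian, which gives Assumption 1.

Take the least $j\ge1$ with $K_j^{2-6\kappa}\ge T$. Project $\phi$ onto $Z$, $W$, the $\xi_l$ with $l\le\log T$, and the coordinates $\chi_{j'},\theta_{j',i}$ with $j'<j$. Any $T\times T$ kernel matrix then splits into two positive semidefinite parts, one of rank $O(K_{j-1}+\log T)$ and one of trace $O(Ta_j^2+1)$. Using $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$, we get
$$\gamma_T=O\big((K_{j-1}+\log T)\log T+Ta_j^2\big).$$
Both $K_{j-1}$ and $Ta_j^2$ are at most $T^{1/(2-6\kappa)}$. For main vectors alone, these two terms are absent. ∎

In Lemmas 3–6 and the proof of Theorem 1, all statements hold almost surely. The positive constants $c,C$, the asymptotic notation and the meaning of "large" may depend on the run. They do not depend on the time, the indices $j,i,l$ or the vector $g$. Let $L_t=\max_xU_t(x)$.

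**Lemma 3.** *Every $\phi(x_t)$ is a main or side vector. Furthermore,*
$$\hat\sigma_t(g)=(1+o(1))\bar\sigma_t(g),\qquad|\hat\mu_t(g)-\bar\mu_t(g)|\le Ct^{-\kappa}\bar\sigma_t(g).\tag{3}$$

*Proof.* The function $U_t$ is continuous, convex and positively homogeneous on $\ell^2$. Its maximum over the closed convex hull of the main and side vectors is thus $L_t$. Also $L_t>0$, because $U_t(Z/2)+U_t(-Z/2)>0$.

Suppose $\phi(x_{t+1})$ is neither a main nor a side vector. By (2), it is interior to a segment in the hull. Then $U_t$ equals $L_t$ on that segment, so the Hilbert norm $\hat\sigma_t$ is affine there. This forces the segment to lie on a ray from the origin. But $U_t$ cannot equal a positive constant on a segment of a ray, a contradiction.

At a selected point, therefore, every cutoff that contributes to (2) equals 0 or 1. These are extreme values, so the derivative of $\phi$ vanishes there. By Lemma 2, Lemma 1(b) applies with $D=O(t^{-1-\kappa})$. The strong law of large numbers gives $\|y_{1:t}\|\le C\sqrt t$, and (3) follows. ∎

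We now describe a single pair $(j,i)$, omitting its indices when they are clear. Let $h=a_j^2/\sigma^2$. With sums taken over its evaluations up to time $t$, whose signs are $u_s$, define
$$n=\sum h,\qquad r=\frac{\alpha h\sum u_s}{1+\alpha n},\qquad S=\frac{a_j}{\sigma^2}\sum u_s(y_s-a_j\eta_jw_j),\qquad\nu=\frac S{1+n}.$$
Each sign is chosen before its noise is drawn, so the products $u_s\epsilon_s$ are independent Gaussians. Drawing them in advance for each pair, as in the reward-stack model [7], we may assume
$$S=n\theta_{j,i}+B_{j,i}(n),$$
where the $B_{j,i}$ are independent standard Brownian motions, independent of the coordinates.

Condition the $\alpha$-posterior on values of the global coordinates under which $w_j$ takes the value $w'$. Then $\theta=\theta_{j,i}$ has variance $1/(1+\alpha n)$ and mean $\alpha S/(1+\alpha n)-r\eta_j(w'-w_j)$. Consequently,
$$\begin{gathered}\bar\mu_t(\theta)=\frac{\alpha(1+n)}{1+\alpha n}\,\nu-r\eta_j\big(\bar\mu_t(w_j)-w_j\big),\\ \bar\sigma_t(\pm\theta+\eta_jw_j)\ge(1+\alpha n)^{-1/2},\qquad\bar C_t(\zeta_l,\theta)=-r\eta_j\bar C_t(\zeta_l,w_j).\end{gathered}\tag{4}$$
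Let $\mathcal F_t^+$ be generated by $\mathcal F_t$ and the global coordinates. The same calculation with $\alpha=1$ gives
$$\nu=\mathbb E[\theta\mid\mathcal F_t^+],\qquad|\mu_t(\theta)-\nu|\le\eta_j|\mu_t(w_j)-w_j|.\tag{5}$$

Let $J_t$ be the largest block evaluated by time $t$, with $J_t=0$ if there is none. Let $q_t$ be the number of $l$ with $tv_l>1$. Then $\sum_{l>q_t}tv_l\le2$ and $q_t^2=O(\log\log t)=o(\beta_{t+1}^{1/2})$. Let $M_t^{\rm gl}$ be the projection of $M_t$ onto the global coordinates.

**Lemma 4.** *If $g$ is one of $Z,W,\chi_j,\xi_j,\theta_{j,i}$, then $|g|$ and $|\mu_t(g)|$ are at most $C(j+1)$. Also $|\nu_{j,i}|\le C(j+1)$, $\sup_x|\mu_t(x)|\le C$ and $\|M_t^{\rm gl}\|\le C(1+J_t+q_t)^2$. For every $g\in\ell^2$,*
$$|\hat\mu_t(g)-\mu_t(g)|+|\bar\mu_t(g)-\mu_t(g)|\le C\big((J_t+1)K_{J_t}^{1/2}+q_t^2\big)\bar\sigma_t(g).\tag{6}$$

*Proof.* For a standard Gaussian $g$ and any filtration $(\mathcal G_t)$, the inequalities of Jensen and Doob give
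$$\Pr\big(\sup_t|\mathbb E[g\mid\mathcal G_t]|>z\big)\le2e^{-z^2/2}.$$
Taking $z=3(j+1)$ and applying Borel–Cantelli gives the coordinate bounds. The bound on $\mu_t(x)$ then follows from (2).

The coordinates $\chi_j,\theta_{j,i}$ with $j>J_t$ have posterior mean zero. Also $M_t=\sigma^{-2}\sum_s(y_s-\mu_t(x_s))\phi(x_s)$, and the residual vector has norm at most $\|y_{1:t}\|$. Hence $|\mu_t(\xi_l)|\le Ctv_l$, which we use for $l>q_t$. Summing squares gives the bound on $M_t^{\rm gl}$, as well as $\|M_t\|\le C((J_t+1)K_{J_t}^{1/2}+q_t^2)$. Lemma 1(a) and (3) now yield (6). ∎

The next lemma shows that the algorithm works through the blocks in order.

**Lemma 5.** *(a) For large $t$, we have $L_t\ge c$, and $L_t\ge a_j\beta_{t+1}^{1/2}/2$ for all $j>J_t$.*

*(b) If $J=J_t$ is large, then every pair in block $J-1$ has $n\ge2$ at time $t$. Moreover, neither block $J-1$ nor block $J$ was evaluated in the first $K_{J-2}$ iterations. In particular, $K_{J_t}\le Ct^{1+\kappa/2}$ for all $t\ge1$.*

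*Proof.* By Lemma 4, $\eta_j|\hat\mu_t(w_j)|\le C(1+q_t^2)=o(\beta_{t+1}^{1/2})$ uniformly over $j\ge J_t$. For a pair in such a block, choose $u$ with $u\hat\mu_t(\theta)\ge0$. By (3) and (4),
$$L_t\ge a_j\beta_{t+1}^{1/2}\big((1+\alpha n)^{-1/2}-o(1)\big).\tag{7}$$
Setting $n=0$ gives the second claim of (a).

For the first claim, consider the single pair of block 0, where $w_0=0$. If its $n$ stays bounded, then $\bar\sigma_t(\theta_{0,1})\ge c$. Otherwise $\bar\mu_t(\theta_{0,1})\to\theta_{0,1}\ne0$. In both cases $L_t\ge c$ for large $t$.

For (b), suppose that iteration $s+1$ evaluates a block $j>J_s$. If $j$ is large, so is $s$. Block $j$ has not been evaluated before, so $\bar\mu_s(\theta_{j,i})=0$ for all $i$. Its vectors have norm at most $\sqrt3a_j$, and hence $L_s\le2a_j\beta_{s+1}^{1/2}$. By (7), every pair in block $j-1$ satisfies
$$(1+\alpha n)^{-1/2}\le2a_j/a_{j-1}+o(1).$$
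The right side tends to zero, so $n\ge2$.

Apply this first to the earliest evaluation of block $J$. It shows that block $J-1$ was reached before, so we can apply it again to the earliest evaluation of block $J-1$. Finally, $t\ge K_{J-1}$ and $K_J\le CK_{J-1}^{1+\kappa/2}$. ∎

The selection bias of block $j$ is measured by $G_j=\sum_ir_{j,i}\nu_{j,i}$. We bound it from below on runs where
$$\beta_{t+1}\le K_{J_t}^{1-4\kappa}\quad\text{for all large }t.\tag{8}$$
On such a run $J_t\to\infty$. Also $\log t\le CK_{J_t}$, so $q_t<J_t$ for large $t$. Writing $J=J_t$ and $K=K_J$, each of $K_{J-2},K_{J-1},K_{J+1}$ equals $K^{1+o(1)}$.

**Lemma 6.** *Suppose (8) holds. At large times $t$, every pair in blocks $J-1$ and $J$ has $n\le K^{o(1)}$, and*
$$G_{J-1}\ge cK_{J-1},\qquad G_J\ge-K^{1-\kappa+o(1)}.$$

*Proof.* Let $j\in\{J-1,J\}$, and suppose iteration $s+1\le t$ evaluates $g=a_j(u\theta+\eta_jw_j)$. Let $n,r,\nu$ refer to this pair at time $s$. Lemma 5(b) gives $s\ge K_{J-2}$, and Lemma 4 gives $\eta_j|\bar\mu_s(w_j)-w_j|\le K^{-\kappa+o(1)}$. By (3) and (4),
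$$\Big|\hat\mu_s(\theta)-\frac{\alpha(1+n)}{1+\alpha n}\,\nu\Big|\le K^{-\kappa+o(1)}.\tag{9}$$

It follows that $\hat\mu_s(g)=O(Ja_j)=o(1)$. By Lemma 5(a),
$$\beta_{s+1}^{1/2}\hat\sigma_s(g)\ge L_s/2\ge a_{J+1}\beta_{s+1}^{1/2}/4.$$
If $g$ has already been evaluated $N$ times, then $\bar\sigma_s^2(g)\le\sigma^2/(\alpha N)$. Thus $N\le Ca_{J+1}^{-2}$. At time $t$, the pair therefore has $n\le Ca_j^2/a_{J+1}^2=K^{o(1)}$.

Next, $g$ was preferred to the other vector of its pair. The triangle inequality for $\hat\sigma_s$ gives
$$u\hat\mu_s(\theta)\ge-\beta_{s+1}^{1/2}\eta_j\hat\sigma_s(w_j)\ge-K^{-3\kappa+o(1)},$$
where we used $\beta_{s+1}\le\beta_{t+1}$ and (8). Together with (9), this yields
$$u\nu\ge|\nu|-K^{-\kappa+o(1)}.\tag{10}$$

Let $r',\nu'$ be the values after the evaluation. With $\lambda=\alpha h/(1+\alpha n+\alpha h)$, we have $r'=r+\lambda(u-r)$. So $G_j$ changes by
$$r'(\nu'-\nu)+\lambda(1-ur)\,u\nu.\tag{11}$$
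The factor $r'$ is known before the observation, and $|r'|\le1$. For each fixed $j$, by (5), the first terms in (11) sum to an $(\mathcal F_t^+)$-martingale with second moment at most $\sum_i\mathbb E\nu_{j,i}^2\le K_j$. By Doob's inequality and Borel–Cantelli, for all large $j$ this martingale stays within $\pm jK_j^{1/2}$ at all times.

Since $1/(1+\alpha n)\le1-ur\le2$, inequality (10) shows that the second term in (11) is at least
$$\frac{\lambda|\nu|}{1+\alpha n}-\lambda K^{-\kappa+o(1)}.$$
For each pair, the values of $\lambda$ sum to at most $\log(1+\alpha K^{o(1)})$. The negative terms and the martingale thus contribute at least $-K^{1-\kappa+o(1)}$ in total. This proves the bound on $G_J$.

In block $J-1$, every pair has passed through the range $n\in[1,2)$ by Lemma 5(b). This takes at least $1/(2h)$ evaluations, each with $\lambda\ge ch$. The positive terms of pair $i$ therefore sum to at least $cX_{J-1,i}$, where
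$$X_{j,i}=\min_{1\le z\le2}|z\theta_{j,i}+B_{j,i}(z)|.$$
These variables are i.i.d. with positive mean and finite variance. By Chebyshev's inequality and Borel–Cantelli, $\sum_iX_{j,i}\ge cK_j$ for all large $j$. This proves the bound on $G_{J-1}$. ∎

The last lemma holds for every kernel, and is needed only for Theorem 2.

**Lemma 7.** *For any sampling rule, $\Pr\big(\forall t:\ \|M_t\|^2\le4\gamma_t+4\log(1/\delta)\big)\ge1-\delta$.*

*Proof.* Let $\omega$ consist of the first $N$ coordinates, and let $\mathcal N(M,\Sigma)$ be its posterior at time $t$. The process
$$2^{-N/2}\,\mathbb E\big[e^{\|\omega\|^2/4}\mid\mathcal F_t\big]=\det(2I-\Sigma)^{-1/2}\exp\big(\tfrac14M^{\mathrm T}(I-\Sigma/2)^{-1}M\big)$$
is a positive martingale starting at 1. It is at least $\exp(\|M\|^2/4-\gamma_t)$, because
$$\log\det(2I-\Sigma)\le\operatorname{tr}(I-\Sigma)\le\operatorname{tr}\big(V_t(I+V_t)^{-1}\big)\le2\gamma_t.$$
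Apply Ville's maximal inequality and let $N\to\infty$. ∎

The proof of Theorem 1 has two cases. If (8) fails, the algorithm spends too many iterations on side vectors. If (8) holds, the bias prevents it from reaching the best main vector.

**Proof of Theorem 1.** Take the instance (2) with $\kappa=\varepsilon/30$. By Lemma 2, its kernel has the required properties. Let $\Delta$ equal $|Z|/2$ minus the supremum of the values of the side vectors, and let $\mathcal E=\{\Delta>0\}$. That supremum is $a_0$ times an almost surely finite variable not depending on $a_0$. Hence $\Pr(\mathcal E)\ge1-\delta$ for small $a_0$. On $\mathcal E$, each evaluation of a side vector has regret at least $\Delta$.

*Case 1: (8) fails.* Then $\beta_{t+1}>K^{1-4\kappa}$ for arbitrarily large $t$, where $J=J_t$ and $K=K_J$. Fix such a $t$, and let $t/2\le s<t$. Regularity gives $\beta_{s+1}\ge c\beta_{t+1}$. By Lemmas 3, 4 and 5(a),
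$$\tfrac12a_{J+1}\beta_{s+1}^{1/2}\le L_s\le C+C\big(\beta_{s+1}^{1/2}+(J+1)K^{1/2}\big)\bar\sigma_s(x_{s+1}).$$
For all $J\ge0$ we have $a_{J+1}\ge c(J+1)K^{-1/2+5\kappa/2}$. The left side is thus at least $c\beta_{t+1}^{\kappa/2}$, which tends to infinity and absorbs the additive constant. Since $K^{1/2}\le CK^{2\kappa}\beta_{s+1}^{1/2}$, we obtain
$$\bar\sigma_s^2(x_{s+1})\ge cK^{-1+\kappa}.\tag{12}$$

Discarding observations only increases posterior variances. By (1) and Lemmas 1(a) and 2, the sum of $\bar\sigma_s^2(x_{s+1})$ over the iterations up to $t$ that select main vectors is $O(\log^2t)$. By (12) and Lemma 5(b), the number of these iterations with $s\ge t/2$ is at most $CK^{1-\kappa}\log^2t=o(t)$. At least $t/3$ iterations in this range therefore select side vectors. Hence $\limsup R_T/T\ge\Delta/3$ on $\mathcal E$.

At most $4K$ different side vectors have been evaluated by time $t$, and each contributes $O(\log t)$ to the sum of the variances. So (12) also gives $t/3\le CK^2\log t$, and hence
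$$\beta_{t+1}\ge c(t/\log t)^{1/2-2\kappa}.$$
As $1/2-2\kappa>1/3$, Case 1 cannot occur when $\beta_t=O(t^{1/3})$.

*Case 2: (8) holds.* Fix a large $t$. Under the $\alpha$-posterior, given $W$, the blocks are independent of one another and of $(Z,\xi_1,\xi_2,\dots)$. After integrating out its coordinates $\theta_{j,i}$, block $j\ge1$ contributes a Gaussian likelihood for $w_j$, with some precision $P_j$ satisfying
$$0\le P_j\le\alpha\eta_j^2\sum\nolimits_in_{j,i}.$$
The conditional mean of $w_j$ given $W$ then has slope $\iota/(1+P_j)$. Thus $\bar C_t(\zeta_l,w_j)=\iota\,\bar C_t(\zeta_l,W)/(1+P_j)$.

Apply Lemma 1(a) to $g=\zeta_l$, and expand $M_t$ in coordinates using (4). By Lemma 4, $\mu_t(\zeta_l)$ and the contribution of $M_t^{\rm gl}$ are $O(J^2)$. By (5), replacing each $\mu_t(\theta_{j,i})$ by $\nu_{j,i}$ costs at most $C\sum_jjK_j\eta_j^2=O(1)$. With (3), we get, uniformly in $l$,
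$$\hat\mu_t(\zeta_l)=-|\alpha-1|\,H\,\bar C_t(\zeta_l,W)+O(J^2),\qquad H=\sum_{j=1}^J\frac{\eta_jG_j}{1+P_j}.\tag{13}$$
Lemma 6 gives $P_{J-1}\le K^{-2\kappa+o(1)}\le1$, and Lemma 4 gives $|G_j|\le CjK_j$ for $j\ge1$. Using the bounds on $G_{J-1}$ and $G_J$, and $K_{J-1}/K_{J-2}=8^{2J-3}$, we find
$$H\ge cK_{J-1}^{1/2-\kappa}-K^{1/2-2\kappa+o(1)}-CJK_{J-2}^{1/2-\kappa}\ge K^{1/2-\kappa-o(1)}.\tag{14}$$

It remains to bound the covariance in (13). Over the evaluations of main vectors up to time $t$, let $\mathbf c_0$ list the coefficients of $Z$, and let $\mathbf c_l$ list the coefficients $b_lv_l$ of $\zeta_l$. Put $\mathbf c=\sum_{l\ge1}\mathbf c_l$. In the model with noise variance $\sigma^2/\alpha$ and these points held fixed, the observations given $W$ have mean $W\mathbf c$ and covariance
$$\Lambda=\frac{\sigma^2}{\alpha}I+\sum_{l\ge0}\mathbf c_l\mathbf c_l^{\mathrm T}.$$
Write $\|\mathbf z\|_*^2=\mathbf z^{\mathrm T}\Lambda^{-1}\mathbf z$. Gaussian conditioning gives
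$$\bar\sigma_t^{-2}(W)=1+\|\mathbf c\|_*^2+\sum_{j=1}^J\frac{P_j}{1+P_j},\qquad\bar C_t(\zeta_l,W)=\bar\sigma_t^2(W)\big(1-\mathbf c_l^{\mathrm T}\Lambda^{-1}\mathbf c\big).\tag{15}$$
The form of $\Lambda$ implies
$$\|\mathbf c_l\|_*\le\min\{1,\sqrt\alpha\,\|\mathbf c_l\|/\sigma\}.\tag{16}$$
Since $\|\mathbf c_l\|\le v_l\sqrt t$, we get $\|\mathbf c\|_*\le q_t+C$, and so $\bar\sigma_t^2(W)\ge c/J^2$.

Combining (8) and (13)–(15), there is a time $t_0$ such that, for all $t\ge t_0$ and all $l\ge1$,
$$\|\mathbf c_l\|_*\|\mathbf c\|_*\le\tfrac12\quad\Longrightarrow\quad U_t(\zeta_l)\le-K^{1/2-\kappa-o(1)}+\sqrt2K^{1/2-2\kappa}<0.\tag{17}$$
Choose $l_0$ with $\sigma^{-1}\sqrt{\alpha t_0}\sum_{l\ge l_0}v_l\le1/(2l_0)$. We claim that every main vector selected after time $t_0$ has $b_l=0$ for all $l\ge l_0$.

Suppose the claim holds up to time $t\ge t_0$. Then $\|\mathbf c_l\|\le v_l\sqrt{t_0}$ for $l\ge l_0$. By (16), $\sum_{l\ge l_0}\|\mathbf c_l\|_*\le1/(2l_0)$ and $\|\mathbf c\|_*\le l_0$. So (17) applies to every $l\ge l_0$. If a main vector $g$ has $b_l=1$ for such an $l$, then
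$$U_t(g)\le U_t(g-v_l\zeta_l)+v_lU_t(\zeta_l)<U_t(g-v_l\zeta_l).$$
As $g-v_l\zeta_l$ is also a main vector, $g$ is not selected at time $t+1$. The claim follows by induction.

On $\mathcal E$, every iteration after $t_0$ thus has regret at least
$$\min\Big\{\Delta,\ \sum_{l\ge l_0}v_l\max(\zeta_l,0)\Big\}.$$
This is positive, because almost surely infinitely many $\zeta_l$ are positive. Hence $\liminf R_T/T>0$ in Case 2, and the two cases together give the theorem. ∎

**Proof of Theorem 2.** Here $C$ denotes deterministic constants depending only on $k,\sigma,m,\tau_0,\delta$. The parameter $\beta_t$ is regular, since $\gamma_t$ is nondecreasing and subadditive.

We use [11, Lemmas 5.5 and 5.7], which hold for any sampling rule under Assumption 1. They give $\beta_t^0\le C\log2t$ and grid points $[x^*]_t\in\mathcal X$ such that, with probability at least $1-\delta/3$, for all $t$,
$$\begin{aligned}|f(x_t)-\mu_{t-1}(x_t)|&\le(\beta_t^0)^{1/2}\sigma_{t-1}(x_t),\\ |f(x^*)-\mu_{t-1}([x^*]_t)|&\le(\beta_t^0)^{1/2}\sigma_{t-1}([x^*]_t)+t^{-2}.\end{aligned}\tag{18}$$
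With probability at least $1-\delta/3$, $\|y_{1:t}\|\le C\sqrt t$ for all $t$. By Lemma 7, with probability at least $1-\delta/3$, $\|M_t\|^2\le C(\gamma_t+1)$ for all $t$. Assume that all three events occur.

Assumption 1 implies $\|\phi(x)-\phi(x')\|^2=\mathbb E(f(x)-f(x'))^2\le C\|x-x'\|^2$. Lemma 1 with $D=C/t$ then gives
$$\sigma_t(x)\le C\hat\sigma_t(x),\qquad|\hat\mu_t(x)-\mu_t(x)|\le C\sqrt{\gamma_t+1}\,\hat\sigma_t(x).$$
For large $C_0$, therefore, (18) also holds with $\hat\mu_{t-1},\hat\sigma_{t-1},\beta_t$ in place of $\mu_{t-1},\sigma_{t-1},\beta_t^0$. Since $x_t$ maximizes $U_{t-1}$,
$$f(x^*)-f(x_t)\le2\beta_t^{1/2}\hat\sigma_{t-1}(x_t)+t^{-2}.$$
Pseudo-points cannot increase the variance, so $\hat\sigma_{t-1}\le\sigma_{t-1}$. Summing over $t$ with Cauchy–Schwarz and (1) proves the theorem. ∎

On the kernel of Theorem 1, plain UCB with its standard logarithmic parameter has regret $O(\sqrt{T\gamma_T\log T})=O(T^{3/4+\varepsilon/2}\sqrt{\log T})$ with probability at least $1-\delta$, by [11, Theorem 2]. This is sublinear for $\varepsilon<1/2$, so the failure of UCB-PP is caused by the pseudo-points alone.

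Theorem 2 removes the additive pseudo-point term from the bound of [10], at the price of a larger $\beta_t$. Its rate is the one familiar from frequentist analyses [1, 2], which assume that $f$ has bounded norm in the reproducing kernel Hilbert space. That rate stops being sublinear when $\gamma_T$ reaches $\sqrt T$. Theorem 1 shows that no analysis of UCB-PP with regular parameters can raise this exponent for general kernels.

## 5 Conclusion

We have shown that one pseudo-point per observation, even at distance zero, can turn the sublinear regret of UCB into linear regret under a correct prior. For kernels with variance at most one satisfying Assumption 1, the critical exponent of the information gain is $1/2$. Below it a regular trade-off parameter restores sublinear regret, and above it there are kernels on which none does.

The lower bound is asymptotic, its slope can be extremely small, and its kernel is nonstationary. It does not show failure for squared exponential or Matérn kernels, and so does not conflict with the experiments in [10]. Our results also leave open whether the enlarged parameter of Theorem 2 is necessary when $\gamma_T=o(\sqrt T)$.
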